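\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\Hh}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Demand Privacy over Unlimited Rounds in Coded Caching with Rewritable Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A demand-private coded caching scheme hides each request behind a secret, and one delivery typically uses that secret up. We study $N$ files and $K\ge2$ users whose demands must stay private over an unlimited number of rounds. Caches of $M$ files are filled once and can afterwards be rewritten only from the multicast, and headers have negligible size. Let $\rho(M)$ be the piecewise linear function that equals $1/(2M+1)$ whenever $2M$ is an integer. We prove that the optimal rate per round, over all linear and nonlinear schemes, lies between $N\rho(M)-1$ and $N\rho(M)+K$. For $M\ge1/2$, its excess over $N\rho(M)$ has order $\min\{K,N/M\}$, up to an additive constant. For linear schemes we determine the optimal rate at every subpacketization to within $K+2$ files. In particular, if $2M$ is an integer and $N$ grows with $K$ and $M$ fixed, the smallest subpacketization of an asymptotically optimal linear scheme is $2M+1$.
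\end{abstract}

\section{Introduction}
Coded caching lowers the peak load of a shared link by letting one transmission serve several users who have stored different content \cite{mn}. To decode such a transmission, a user generally has to know what was combined in it, and this can disclose the requests of the others. Schemes that prevent this were proposed by Wan and Caire \cite{wc}, by Kamath \cite{kamath}, and by Aravind, Sarvepalli and Thangaraj \cite{ast}. The last paper asks how the rate of a private scheme depends on the memory and on the number of subfiles. For two users and two files it gives a scheme with three subfiles, and it observes that the caches and transmissions of that scheme can trade places.

Much is now known about a single delivery. Exact tradeoffs have been found for two users \cite{grkdk} and for three users with two files \cite{llk}. Yan and Tuninetti \cite{yt} made the scheme of \cite{mn} private with at most one extra file of memory and no extra subpacketization. In particular, with a cache of one file, privacy is possible at rate at most $K$ however large the library is.

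Users, however, make many requests between two placements. Gholami \emph{et al.} \cite{gwsjc} pointed out that most private schemes leak information after the first round, and they introduced privacy of the caches as an additional requirement on one delivery. Here we impose privacy directly on the whole sequence of requests. As in online coded caching \cite{online}, a user may rewrite its cache using what it hears on the shared link. The difficulty is that all the other users hear the same thing.

The closest earlier results concern single-server private information retrieval (PIR) with a client that keeps a state. Patel, Persiano and Yeo \cite{ppy} stream the database so that the client can compute secret parities, and Piano \cite{piano} spreads such streaming over the queries. Ishai, Shi and Wichs \cite{isw} proved a nearly tight information-theoretic lower bound, under which the product of client storage and bandwidth is at least of the order of the database size. Wang and Ren \cite{wr} match a version of this bound for long records up to constant factors. These results describe the order of growth for one client. To our knowledge, the limiting memory--rate curve, its dependence on subpacketization, and the effect of the number of users have not been determined before.

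Let $\rho(M)$ be the piecewise linear function through the points $((L-1)/2,\,1/L)$, $L=1,2,\ldots$. For unlimited rounds, rewritable caches and negligible headers, we prove the following.
\begin{enumerate}
\item[i)] For all $N$, $K\ge2$ and $M$, the optimal rate lies between $N\rho(M)-1$ and $N\rho(M)+K$ (Theorem~\ref{th:rate}). The lower bound covers nonlinear schemes and assumes only the pairwise privacy of \cite{ast}. The scheme uses only XORs and is private against every coalition.
\item[ii)] For linear schemes with $f$ subfiles, we find an explicit function $\rho_f$ such that the optimal rate lies between $N\rho_f(M)-1$ and $N\rho_f(M)+K+1$ (Theorem~\ref{th:sub}). We have $\rho_f(M)=\rho(M)$ exactly when $f\rho(M)$ is an integer.
\item[iii)] For $M\ge1/2$ and every $K\ge2$, the excess of the optimal rate over $N\rho(M)$ has order $\min\{K,N/M\}$, up to an additive constant (Theorem~\ref{th:users}). Thus, as $N/M\to\infty$, the optimal rate is asymptotic to $N\rho(M)$ if and only if $K=o(N/M)$. We do not determine the exact coefficient of this second term.
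\item[iv)] For perfectly private single-server PIR with long records, negligible upload and client storage of $M$ records, the optimal download per query over unlimited queries is within one record of $N\rho(M)$ (Corollary~\ref{co:pir}).
\end{enumerate}

The proofs build on several known ideas. Our keys are those of \cite{yt}, which go back to the two-server PIR scheme of \cite{cgks}, and we compute them from a stream as in \cite{ppy,piano}. Storing $M$ whole keys and renewing them by broadcasting the library gives an average rate with leading term $N/(M+1)$. We instead assemble each key one subfile at a time, as late as possible, which turns out to be optimal. The first lower bound combines the exchange of caches and transmissions in \cite{ast} with the chain inequality of Yu, Maddah-Ali and Avestimehr \cite[Lemma~2]{yma}. In its original setting that inequality determines the rate within a factor of about two. After the exchange, it gives the exact leading term.

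Section~\ref{sec:ps} sets up the problem. Section~\ref{sec:one} treats caches of one file and develops the lower bounds. Section~\ref{sec:gen} gives the general scheme and the main theorems, and Section~\ref{sec:conc} concludes. Two impossibility proofs are in the appendices.

\section{Problem Statement}\label{sec:ps}
\subsection{System setup}
Write $[N]=\{0,\ldots,N-1\}$ and $x^+=\max\{x,0\}$. The library $W=(W_0,\ldots,W_{N-1})$ consists of independent uniform files of $F$ bits. There are $K\ge2$ users, and $0\le M\le N$. In round $t=1,\ldots,T$, User~$k$ demands the file with index $D_{k,t}$. The demands are independent and uniform on $[N]$. They are not known in advance: the demands of rounds $t,t+1,\ldots$ are independent of the library together with everything generated before round $t$.

Let $Z_{k,t}$ be the cache of User~$k$ just before round $t$. The server supplies $Z_{k,1}$ privately. In round $t$ it multicasts a transmission $X_t$. As in \cite{ast}, there are also short headers. Each transmission has a public header. Each user also has a private header at placement and in every round, which contains its demand, its random choices, and anything else it exchanges with the server. Let $\Theta_k^t$ be all the headers known to User~$k$ by the end of round $t$. We require
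\begin{equation}\label{eq:dec}
H\bigl(W_{D_{k,t}},Z_{k,t+1}\mid Z_{k,t},X_t,\Theta_k^t\bigr)=0 .
\end{equation}
So each user decodes its file and computes its next cache. Apart from headers, the cache is all it needs to carry between rounds. The server may use arbitrary randomized encoders.

\subsection{Demand privacy over many rounds}
Consider the scheme of \cite{yt} with $M=1$. A user stores the key $\bigoplus_n p[n]W_n$ for a secret uniform vector $p\in\mathbb F_2^N$. For the demand $d$, the server announces $q=p\oplus e_d$, where $e_d$ is a unit vector, and sends $\bigoplus_n q[n]W_n$. One such round reveals nothing. A second round with the same key and demand $d'$ reveals $e_d\oplus e_{d'}$. Reusing the scheme of \cite{kamath} similarly reveals $d-d'$ modulo $N$.

To exclude such leaks, let $V_i=(Z_{i,1},X_1,\ldots,X_T,\Theta_i^T)$ be everything that User~$i$ ever sees. A scheme is \emph{private} if
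\begin{equation}\label{eq:priv}
I\bigl(V_i;D_{k,1},\ldots,D_{k,T}\bigr)=0\qquad\text{for all } i\ne k .
\end{equation}
For $T=1$ this is the condition of \cite{ast}.

A pair $(M,R)$ is \emph{achievable} if, for every $T$ and every $\theta>0$, there are a file size $F$ and a private scheme for $T$ rounds in which each cache has at most $(M+\theta)F$ bits, each transmission has at most $(R+\theta)F$ bits, and all headers together have at most $\theta F$ bits. Let $R^*(M)$ be the infimum of the achievable rates.

In a \emph{linear scheme with subpacketization $f$}, each file is split into $f$ equal subfiles over a finite field. Each cache holds at most $fM$ linear combinations of subfiles, and each transmission holds at most $fR$. The headers are independent of the library and determine all coefficients. As in \cite{ast}, the public header of a transmission contains its coefficients. Let $R_f^*(M)$ be the least $R$ for which such a private scheme exists for every $T$.

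For one round, it matters greatly whether a curious user knows the library \cite{grkdk,yt}. Over many rounds, that user can simply request every file.

\begin{lemma}[The library may be taken as known]\label{lm:known}
In a private scheme for $T+N$ rounds, $(D_{k,1},\ldots,D_{k,T})$ is independent of $(W,X_1,\ldots,X_T)$ for every $k$.
\end{lemma}
\begin{proof}
Choose $i\ne k$, and let $E$ be the event that User~$i$ demands $0,1,\ldots,N-1$ in the last $N$ rounds. This event has positive probability and is determined by $V_i$. On $E$, repeated use of \eqref{eq:dec} shows that $V_i$ determines $W$. By \eqref{eq:priv}, the claimed independence therefore holds conditionally on $E$. Since demands are not known in advance, conditioning on $E$ does not change the joint distribution of the library and the first $T$ rounds.
\end{proof}

\section{Caches of One File and Lower Bounds}\label{sec:one}
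We begin with $M=1$, where the construction is easiest to see. The lower bounds in this section are stated for every $M$.

\subsection{A scheme of rate $(N+2K)/3$ with subpacketization 3}\label{sec:three}
Split $W_n$ into $W_{n,0},W_{n,1},W_{n,2}$, and read the second index modulo 3. Call $(W_{n,c})_{n\in[N]}$ \emph{column} $c$, and put $\ip{p}{c}=\bigoplus_n p[n]W_{n,c}$. Each user has its own secret uniform vector $p_t\in\mathbb F_2^N$ for every round $t$. If its demand in that round is $d$, the vector $q_t=p_t\oplus e_d$ is made public. Table~\ref{tab:three} describes one round.

\begin{table}[htb]
\centering
\caption{Round $t$ of the scheme with $M=1$ and three subfiles.}
\label{tab:three}
\begin{tabular}{ll}
\toprule
Cache before the round & $\ip{p_t}{t-2},\quad \ip{p_t}{t-1},\quad \ip{p_{t+1}}{t-1}$\\
Sent once for all users & column $t$\\
Sent for each user & $\ip{q_t}{t-2},\quad \ip{q_t}{t-1}$\\
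Cache after the round & $\ip{p_{t+1}}{t-1},\quad \ip{p_{t+1}}{t},\quad \ip{p_{t+2}}{t}$\\
\bottomrule
\end{tabular}
\end{table}

The user reads $W_{d,t}$ from column $t$. It obtains the other two subfiles from $\ip{q_t}{c}\oplus\ip{p_t}{c}=W_{d,c}$. One entry of its new cache is kept from the old one, and the other two are computed from column $t$. No $p_t$ is used twice, so the public vectors are independent of the demands. Each round takes $N+2K$ subfiles.

\subsection{Exchanging caches and transmissions}\label{sec:dual}
By Lemma~\ref{lm:known}, the transmissions are independent of one user's demands. In this respect they behave like the caches of an ordinary caching system, with one cache for each round. That user's cache must complete all of them to the requested files, so it behaves like a single multicast. This is the form that the duality of \cite{ast} takes over many rounds.

Fix an achievable pair $(M,R)$ and a number $T$. Take private schemes for $T+N$ rounds with $\theta\to0$, and consider their first $T$ rounds. The headers contain the demands, so $F\to\infty$ (the case $N=1$ is trivial and we exclude it). Let $G_0,\ldots,G_T$ be uniform indices in $[N]$, independent of each other and of the scheme.

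Only finitely many entropies occur in our arguments, and all are $O(F)$. We pass to a subsequence on which each ratio $H/F$ converges, and denote the limit by $\Hh$. Then $\Hh$ obeys the usual entropy rules, $\Hh(Z_{k,t})\le M$, and $\Hh(X_t)\le R$. Conditioning on headers, demands or the indices $G_i$ does not change $\Hh$. If an index $J$ is uniform and independent of $(W,Y)$, then
\begin{equation}\label{eq:avg}
\Hh(W_J\mid Y)=\frac1N\sum_n\Hh(W_n\mid Y)\ge\frac{\Hh(W\mid Y)}N\ge1-\frac{\Hh(Y)}N .
\end{equation}
Define
\[
\omega_t(j,g)=\Hh\bigl(W_{G_0}\mid X_t,\ldots,X_{t+j-1},W_{G_1},\ldots,W_{G_g}\bigr).
\]
This is the unknown fraction of a random file, given $j$ consecutive transmissions and $g$ random files. It lies in $[0,1]$ and is nonincreasing in $j$ and $g$. By \eqref{eq:avg},
\begin{equation}\label{eq:omega}
\omega_t(j,g)\ge1-\frac{jR+g}{N}.
\end{equation}

\begin{lemma}[Dual chain inequality]\label{lm:chain}
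If $t+s-1\le T$, then
\begin{equation}\label{eq:chain}
M\ge\sum_{j=1}^s\omega_t(j,j-1).
\end{equation}
Consequently, every achievable pair satisfies
\begin{equation}\label{eq:conv}
M\ge\sum_{j\ge1}\Bigl(1-\frac{j(R+1)}N\Bigr)^+ .
\end{equation}
\end{lemma}
\begin{proof}
Fix a user $k$. Put $Z=Z_{k,t}$, $Y_j=W_{D_{k,t+j-1}}$ and
\[
U_j=(X_t,\ldots,X_{t+j-1},Y_1,\ldots,Y_{j-1}).
\]
By \eqref{eq:dec}, $Z$ and $U_j$ determine $Y_j$, given the headers. Hence
\[
\Hh(Z\mid U_j)=\Hh(Y_j\mid U_j)+\Hh(Z\mid U_j,Y_j).
\]
The last term is at least $\Hh(Z\mid U_{j+1})$ for $j<s$, and it is nonnegative for $j=s$. Adding these relations gives $M\ge\sum_{j\le s}\Hh(Y_j\mid U_j)$. By Lemma~\ref{lm:known}, the demands of User~$k$ have the same joint distribution with the library and the transmissions as the indices $G_i$. Thus $\Hh(Y_j\mid U_j)=\omega_t(j,j-1)$, which proves \eqref{eq:chain}. For \eqref{eq:conv}, take $t=1$ and $s=T=N$, and use \eqref{eq:omega} and $\omega_t\ge0$.
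\end{proof}

\subsection{Optimal rate and subpacketization}
In a linear scheme, the unknown part of a file is a whole number of subfiles. This allows each term of \eqref{eq:conv} to be rounded up.

\begin{lemma}\label{lm:linear}
A private linear scheme with subpacketization $f$ for at least $N$ rounds satisfies
\[
fM\ge\sum_{j\ge1}\Bigl\lceil f\Bigl(1-\frac{j(R+1)}N\Bigr)^+\Bigr\rceil .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

\begin{corollary}
We have $N/3-1\le R^*(1)\le R_3^*(1)\le(N+2K)/3$. For $f\le2$ we have $R_f^*(1)\ge N/2-1$.
\end{corollary}
\begin{proof}
The upper bound is from Section~\ref{sec:three}. Put $x=(R+1)/N$. Inequality \eqref{eq:conv} gives $1\ge(1-x)+(1-2x)$, so $x\ge1/3$. If $x<1/2$ and $f\le2$, the first two terms in Lemma~\ref{lm:linear} add up to at least $f+1$, which is impossible for $M=1$.
\end{proof}

\section{General Scheme and Optimal Tradeoffs}\label{sec:gen}
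For $x>0$ define
\begin{equation}\label{eq:phi}
\varphi(x)=\sum_{j\ge1}(1-jx)^+,\qquad
\varphi_f(x)=\frac1f\sum_{j\ge1}\bigl\lceil f(1-jx)^+\bigr\rceil .
\end{equation}
Let $\rho(M)$ and $\rho_f(M)$ be the least $x$ with $\varphi(x)\le M$ and $\varphi_f(x)\le M$, respectively. Both lie in $(0,1]$.

We have $\varphi(1/L)=(L-1)/2$, and $\varphi$ is linear between consecutive points $1/L$. So $\rho$ is the function described in the introduction, and $\varphi(\rho(M))=M$. Also,
\begin{equation}\label{eq:count}
f\varphi_f(x)=\#\Bigl\{(j,c)\in\mathbb Z^2: j\ge1,\ 1\le c\le f,\ \frac{c}{fj}>x\Bigr\}.
\end{equation}
Thus $\rho_f(M)$ is the $(\lfloor fM\rfloor+1)$-th largest of the fractions $c/(fj)$, counted with repetition.

\subsection{The general scheme}
\begin{theorem}[Existence of private schemes]\label{th:scheme}
Let $f\ge1$, $0<x\le1$ and $h=\lceil fNx\rceil$. There is a linear scheme over $\mathbb F_2$ with subpacketization $f$ that runs for any number of rounds, with
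\[
M\le\varphi_f(x),\qquad R=\frac hf+K\Bigl(1-\frac{\lfloor h/N\rfloor}{f}\Bigr).
\]
The joint view of any set of users, together with the library, is independent of all the demands of the remaining users.
\end{theorem}
\begin{proof}
Arrange the subfiles in a periodic sequence,
\[
S_y=W_{y\bmod N,\ \lfloor y/N\rfloor\bmod f},\qquad y\in\mathbb Z .
\]
Any $N$ consecutive positions contain one subfile of each file. Any $fN$ consecutive positions contain every subfile once. For a round $\tau$ and $1\le c\le f$, define the block
\[
B_{\tau,c}=\{y:(\tau+1)h-cN\le y<(\tau+1)h-(c-1)N\}.
\]
The $f$ blocks of one round cover $fN$ consecutive positions.

User~$k$ has independent secret uniform vectors $p_{k,\tau}\in\mathbb F_2^N$. Just before round $t$, its cache holds the partial keys
\begin{equation}\label{eq:partial}
\bigoplus_{y\in B_{\tau,c},\ y<th}p_{k,\tau}[y\bmod N]\,S_y
\end{equation}
for all $\tau\ge t$ and $c$ such that the range of summation is nonempty. For $t=1$ these are supplied at placement. With $j=\tau-t+1$, the range is nonempty exactly when $jh<cN$. This implies $c/(fj)>x$, so by \eqref{eq:count} the cache holds at most $f\varphi_f(x)$ combinations.

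In round $t$ the server sends $S_y$ for $th\le y<(t+1)h$. For each user $k$ it also announces $q_{k,t}=p_{k,t}\oplus e_{D_{k,t}}$ and sends
\begin{equation}\label{eq:answer}
\bigoplus_{y\in B_{t,c}}q_{k,t}[y\bmod N]\,S_y\qquad\text{for every $c\le f$ with } cN>h .
\end{equation}
This gives the stated rate.

The user adds the newly sent $S_y$ to the sums \eqref{eq:partial}, starting new sums where necessary. The sums with $\tau>t$ form its next cache. Those with $\tau=t$ now range over their whole blocks. If $cN>h$, adding the completed sum to \eqref{eq:answer} gives the subfile of $W_{D_{k,t}}$ in $B_{t,c}$. If $cN\le h$, the whole block was sent in this round. So the user recovers all $f$ subfiles.

For privacy, let $\mathcal S$ be a set of users. Its joint view is a function of the library, its own demands and secret vectors, and the vectors $q_{k,t}$ with $k\notin\mathcal S$. Given the library, all demands, and the secret vectors of $\mathcal S$, those vectors $q_{k,t}$ are independent and uniform. The claimed independence follows.
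\end{proof}

The public header has $KN$ bits per round, and a user needs at most $\lceil1/x\rceil$ secret vectors at any time. Hence the overhead per round does not grow with $T$, and one file size serves for all rounds.

\subsection{Optimal rate}
\begin{theorem}\label{th:rate}
For all $N$, $K\ge2$ and $0\le M\le N$,
\[
N\rho(M)-1\ \le\ R^*(M)\ \le\ N\rho(M)+K\bigl(1-\rho(M)\bigr).
\]
\end{theorem}
\begin{proof}
Inequality \eqref{eq:conv} says that $\varphi((R+1)/N)\le M$, so $R+1\ge N\rho(M)$. For the upper bound, apply Theorem~\ref{th:scheme} with $x=\rho(M)$ and let $f\to\infty$. The memory is at most $M+1/(fx)$, and the rate tends to $Nx+K(1-x)$.
\end{proof}

For fixed $K$ and $M=1$, the optimal rate is therefore at most $K$ for one round, but $N/3+O(1)$ for unlimited rounds.

\begin{remark}[Unequal rounds]
Occasional long transmissions do not help. Suppose that round $t$ has rate $R_t$, with average at most $R$ over the $T+N$ rounds. In \eqref{eq:omega}, the term $jR$ becomes $R_t+\cdots+R_{t+j-1}$. Put $s=\lfloor1/\rho(M)\rfloor$, average \eqref{eq:chain} over $1\le t\le T-s+1$, and let $T\to\infty$. This gives $M\ge\sum_{j\le s}(1-j(R+1)/N)$. Since $M=\sum_{j\le s}(1-j\rho(M))$, we again have $R\ge N\rho(M)-1$.
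\end{remark}

\subsection{Optimal subpacketization}
\begin{theorem}\label{th:sub}
For linear schemes with subpacketization $f$,
\[
N\rho_f(M)-1\ \le\ R_f^*(M)\ \le\ N\rho_f(M)+K+1 .
\]
Moreover, $\rho_f(M)\ge\rho(M)$, with equality if and only if $f\rho(M)$ is an integer. For $M>0$,
\begin{equation}\label{eq:sandwich}
\frac{1+1/f}{2(M+1)}\le\rho_f(M)\le\frac{1+1/f}{2M}.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lm:linear} gives the lower bound on the rate. Theorem~\ref{th:scheme} with $x=\rho_f(M)$ gives the upper bound.

Since $\varphi_f\ge\varphi$, we have $\rho_f(M)\ge\rho(M)$. Equality holds exactly when $\varphi_f(\rho(M))=\varphi(\rho(M))$, that is, when every number $f(1-j\rho(M))^+$ is an integer. The term $j=1$ shows that this requires $f\rho(M)$ to be an integer, and that condition is also sufficient.

Finally, \eqref{eq:count} gives $f\varphi_f(x)=\sum_{c=1}^f(\lceil c/(fx)\rceil-1)$. This lies between $(f+1)/(2x)-f$ and $(f+1)/(2x)$, which proves \eqref{eq:sandwich}.
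\end{proof}

Suppose that $2M$ is an integer, and let $N\to\infty$ with $K$, $M$ and $f$ fixed. By Theorems~\ref{th:rate} and \ref{th:sub}, $R_f^*(M)/R^*(M)\to1$ if and only if $2M+1$ divides $f$. For large $M$, the limiting ratio is close to $1+1/f$. Table~\ref{tab:rho} lists some values.

\begin{table}[htb]
\centering
\caption{The limiting rate per library file, $\rho_f(M)$, and the unrestricted value $\rho(M)$.}
\label{tab:rho}
\begin{tabular}{ccccccc}
\toprule
$M$ & $f=1$ & $f=2$ & $f=3$ & $f=5$ & $f=7$ & $\rho(M)$\\
\midrule
1 & $1/2$ & $1/2$ & $1/3$ & $2/5$ & $5/14$ & $1/3$\\
2 & $1/3$ & $1/4$ & $1/4$ & $1/5$ & $3/14$ & $1/5$\\
3 & $1/4$ & $1/5$ & $1/6$ & $1/6$ & $1/7$ & $1/7$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Dependence on the number of users}
The lower bound in Theorem~\ref{th:rate} uses only one user's cache. One might hope that a better scheme could serve all users within the common stream of rate $N\rho(M)$. The next lemma rules this out. We have not tried to optimize its constants.

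\begin{lemma}\label{lm:second}
Let $M\ge1/2$, and let $\kappa$ be an integer with $0\le\kappa\le\min\{K,N\rho(M)/1000\}$. Then
\[
R^*(M)\ge N\rho(M)+\frac{\kappa}{200}-2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

\begin{theorem}\label{th:users}
Let $K\ge2$ and $1/2\le M\le N$, and write $\rho=\rho(M)$. Then
\[
\frac{\min\{K,N\rho\}}{200000}-3\ \le\ R^*(M)-N\rho\ \le\ 3\min\{K,N\rho\}.
\]
\end{theorem}
\begin{proof}
For the lower bound, take $\kappa=\min\{K,\lfloor N\rho/1000\rfloor\}$ in Lemma~\ref{lm:second}.

Convexity of $1/(2M+1)$ gives $\rho\ge1/(2M+1)\ge1/(4M)$. In view of Theorem~\ref{th:rate}, it therefore suffices to show $R^*(M)\le N/M$. We use the virtual users of \cite{wc,kamath}, with one secret index per round.

For $K'$ users and an integer $0\le u\le K'$, the scheme of \cite{mn} serves all demand vectors with memory $Nu/K'$ and rate $(K'-u)/(u+1)$. Take $K'\ge KN^T$ and $u=\lceil K'M/N\rceil$. The rate is at most $N/M$, and the memory tends to $M$ as $K'\to\infty$.

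Label $KN^T$ of these virtual users by pairs $(k,r)\in[K]\times[N]^T$. User~$k$ receives the cache of $(k,r^{(k)})$ for a secret uniform $r^{(k)}$, and never changes it. In round $t$ the server announces $v_{k,t}=D_{k,t}-r^{(k)}_t\bmod N$. It serves file $r_t+v_{k,t}\bmod N$ to virtual user $(k,r)$, and file $0$ to the unlabelled ones. Each real user then decodes its file. The transmissions depend only on the library and the $v_{k,t}$, so privacy follows as in Theorem~\ref{th:scheme}.
\end{proof}

Unlike in Theorem~\ref{th:scheme}, the subpacketization of this last scheme grows with $T$.

\subsection{Privacy from the server}
Consider the same model with one user, called the client, who does not disclose its demand or random choices. Replace \eqref{eq:priv} by the requirement that the server's whole view, including the library, is independent of the demands. This is single-server PIR with client storage of $M$ records, zero error, perfect privacy, and upload negligible compared with one record.

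\begin{corollary}\label{co:pir}
In this PIR model, the optimal download per query over unlimited queries lies between $N\rho(M)-1$ and $N\rho(M)+1$ records.
\end{corollary}
\begin{proof}
The conclusion of Lemma~\ref{lm:known} now holds by assumption, so \eqref{eq:conv} applies. For the upper bound, use the scheme from the proof of Theorem~\ref{th:rate}. The client draws the vectors $p_{k,t}$ itself and sends only $q_{k,t}$. It computes its first cache from one initial broadcast of the library. The server then receives only independent uniform vectors.
\end{proof}

\section{Conclusion}\label{sec:conc}
With rewritable caches and negligible headers, keeping demands private over unlimited rounds costs $N\rho(M)$ files per round, up to an additive term of at most $K$. This is about $N/(2M+1)$, and it is needed even for two users. Among linear schemes, the leading term is attained exactly at the subpacketizations $f$ for which $f\rho(M)$ is an integer. Our bounds do not give the exact rate for small libraries. When $K$ is comparable to $N/M$ or larger, they determine it only up to a constant factor. Finding the exact dependence on $K$ remains open.

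\appendices
\section{Impossibility result for linear schemes with $f$ subfiles}\label{app:linear}
We prove Lemma~\ref{lm:linear}. Identify each linear combination with its coefficient vector in a space of dimension $fN$. Let $\mathcal W_n$ be the $f$-dimensional subspace belonging to file $n$.

Fix a sequence of coefficient matrices for the first $N$ transmissions that has positive probability, and let $\mathcal X_1,\ldots,\mathcal X_N$ be their row spaces. We choose demands $d_1,\ldots,d_N$ one at a time. Given $d_1,\ldots,d_{j-1}$, put
\[
\mathcal U_j=\mathcal X_1+\cdots+\mathcal X_j+\mathcal W_{d_1}+\cdots+\mathcal W_{d_{j-1}} .
\]
Then $\dim\mathcal U_j\le fj(R+1)$. The images of the $N$ spaces $\mathcal W_n$ span the quotient by $\mathcal U_j$, and their dimensions are nonnegative integers. So we can choose $d_j$ with
\begin{equation}\label{eq:greedy}
\dim(\mathcal W_{d_j}+\mathcal U_j)-\dim\mathcal U_j\ge\Bigl\lceil f\Bigl(1-\frac{j(R+1)}N\Bigr)^+\Bigr\rceil .
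\end{equation}

User~1 sees the coefficient matrices, so by \eqref{eq:priv} they are independent of the demands of User~0. Hence, with positive probability, these matrices occur and User~0 demands $d_1,\ldots,d_N$. Fix values of all headers for which this happens, and let $\mathcal C$ be the row space of $Z_{0,1}$. The library is still uniform. A linear function of it that is determined by other linear functions must lie in their span. Thus \eqref{eq:dec} gives $\mathcal W_{d_j}\subseteq\mathcal C+\mathcal U_j$ for each $j$.

For a subspace $\mathcal U$, let $c(\mathcal U)=\dim(\mathcal C+\mathcal U)-\dim\mathcal U$. This number lies between $0$ and $fM$, and it does not increase when $\mathcal U$ grows. By the last inclusion, $c(\mathcal U_j)-c(\mathcal U_j+\mathcal W_{d_j})$ equals the left side of \eqref{eq:greedy}. Since $\mathcal U_j+\mathcal W_{d_j}\subseteq\mathcal U_{j+1}$, these differences add up to at most $fM$. The terms with $j>N$ in the lemma vanish, so the proof is complete.\hfill$\square$

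\section{A lower bound that grows with the number of users}\label{app:second}
We prove Lemma~\ref{lm:second}. The idea is as follows. If the rate is close to $N\rho(M)$, then any $j$ consecutive transmissions must reveal about a fraction $j\rho(M)$ of a typical file. By privacy, this includes files delivered earlier and files that will be requested later. Different rounds therefore repeat information, in an amount proportional to the number of users, and a rate close to $N\rho(M)$ leaves no room for this.

\subsection{Notation and setup}
Let $(M,R)$ be achievable, and put
\[
\rho=\rho(M),\qquad s=\lfloor1/\rho\rfloor,\qquad\Delta=(R-N\rho)^+ .
\]
Since $M\ge1/2$, we have $s\ge2$. Also $M=\sum_{j=1}^s(1-j\rho)\le s$. Theorem~\ref{th:rate} gives $R-N\rho\ge\Delta-1$, so it is enough to show that $1+\Delta>\kappa/200$. Suppose instead that
\begin{equation}\label{eq:suppose}
1+\Delta\le\kappa/200 .
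\end{equation}
Define
\[
\lambda=\frac{s(1+\Delta)}N,\qquad\gamma=\sqrt{2\lambda},\qquad\delta=\frac{3\kappa s}N .
\]
As $\kappa s/N\le\kappa/(N\rho)\le10^{-3}$, we have $\delta\le0.003$ and $\gamma<0.0032$.

Use the notation of Section~\ref{sec:dual} with $T=2s$. Write $W_G=(W_{G_1},\ldots,W_{G_s})$ and $\omega_t(j)=\omega_t(j,s)$. Select $\kappa$ users, and let $Z_t$ be the collection of their caches before round $t$. From now on, demands are those of the selected users. By Lemma~\ref{lm:known}, for every user $k$ and every round $\tau\le T$,
\begin{equation}\label{eq:typical}
\Hh\bigl(W_{D_{k,\tau}}\mid X_t,\ldots,X_{t+j-1},W_G\bigr)=\omega_t(j).
\end{equation}

\subsection{Lemmas on consecutive transmissions}
\begin{lemma}[Near equality in the chain]\label{lm:near}
For $1\le t\le s$ and $1\le j\le s$ we have $\omega_t(j)\le1-j\rho+\gamma$. There is also an integer $m$ with $3s/4<m\le s$ and $\omega_1(m)\le1-m\rho+4\lambda$.
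\end{lemma}
\begin{proof}
Fix $t$, and put $\varepsilon_j=\omega_t(j)-(1-j\rho)$. By \eqref{eq:omega}, $\varepsilon_j\ge-\lambda$. By \eqref{eq:chain} and $\omega_t(j)\le\omega_t(j,j-1)$, we have $\sum_{j=1}^s\varepsilon_j\le0$. Therefore
\begin{equation}\label{eq:pos}
\sum_{j=1}^s\varepsilon_j^+\le s\lambda .
\end{equation}
Suppose that $\varepsilon_j=x>0$. Then $x\le j\rho$, because $\omega_t(j)\le1$. For every integer $0\le i<x/\rho$ we thus have $j-i\ge1$, and monotonicity of $\omega_t$ gives $\varepsilon_{j-i}\ge x-i\rho$. These terms add up to at least $x^2/(2\rho)$. By \eqref{eq:pos}, $x^2\le2\rho s\lambda\le2\lambda$, which proves the first claim. The second follows from \eqref{eq:pos} with $t=1$, since $(3s/4,s]$ contains at least $s/4$ integers.
\end{proof}

\begin{lemma}[Repetition between rounds]\label{lm:repeat}
For integers $a,b\ge1$ with $a+b\le s$,
\[
\Hh(X_{a+1},\ldots,X_{a+b}\mid Z_1,X_1,\ldots,X_a,W_G)\le bR-2\kappa ab\rho+\kappa(a+b)(\delta+\gamma).
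\]
\end{lemma}
\begin{proof}
Let $A=(X_1,\ldots,X_a)$ and $B=(X_{a+1},\ldots,X_{a+b})$. Let $P$ and $Q$ be the lists of the $\kappa a$ and $\kappa b$ files demanded in these two periods. Given the headers, $(Z_1,A)$ determines $(Z_{a+1},P)$, and $(Z_{a+1},B)$ determines $Q$. Hence
\begin{align*}
\Hh(B\mid Z_1,A,W_G)
&\le\Hh(Q\mid A,W_G)+\Hh(B\mid Z_{a+1},P,Q,W_G)\\
&=\Hh(Q\mid A,W_G)+\Hh(B\mid Z_{a+1},P,W_G)-\Hh(Q\mid Z_{a+1},P,W_G).
\end{align*}
The middle term is at most
\[
\Hh(B\mid P,W_G)\le bR+\Hh(P\mid B,W_G)-\Hh(P\mid W_G).
\]
Subadditivity, \eqref{eq:typical} and Lemma~\ref{lm:near} give
\[
\Hh(Q\mid A,W_G)\le\kappa b(1-a\rho+\gamma),\qquad
\Hh(P\mid B,W_G)\le\kappa a(1-b\rho+\gamma).
\]
For the two negative terms, expose the demanded files one at a time. Each index in $Q$ is independent of the library, $Z_{a+1}$, the $G_i$ and the other demands, taken together. The variables being conditioned on have entropy at most $\kappa M+\kappa s+s\le\delta N$. So \eqref{eq:avg} gives
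\[
\Hh(Q\mid Z_{a+1},P,W_G)\ge\kappa b(1-\delta).
\]
The same argument without the caches gives $\Hh(P\mid W_G)\ge\kappa a(1-\delta)$. Substituting these four estimates proves the lemma.
\end{proof}

\begin{lemma}[The remaining files]\label{lm:rest}
For $1\le m\le s$,
\[
\Hh(W\mid Z_1,X_1,\ldots,X_m,W_G)\le(N-\kappa m)\,\omega_1(m)+\kappa m\delta .
\]
\end{lemma}
\begin{proof}
Let $D$ be the list of the $\kappa m$ demands in the first $m$ rounds, and let $\nu_n$ be the number of them equal to $n$. Put
\[
h_n(d)=\Hh(W_n\mid X_1,\ldots,X_m,W_G,D=d)\in[0,1].
\]
Every demanded file is determined by the caches, transmissions and headers. So the entropy in the lemma is at most $\sum_n\mathbb E[h_n(D)\mathbf 1\{\nu_n=0\}]$. Now use $\mathbf 1\{\nu=0\}\le1-\nu+\binom\nu2$. We have $\sum_n\mathbb E[h_n(D)]=N\omega_1(m)$. By \eqref{eq:typical}, $\sum_n\mathbb E[\nu_nh_n(D)]=\kappa m\,\omega_1(m)$. Finally, $\sum_n\mathbb E\binom{\nu_n}2=\binom{\kappa m}2/N\le\kappa m\delta$.
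\end{proof}

\subsection{Proof of Lemma~\ref{lm:second}}
Take $m$ from Lemma~\ref{lm:near}, and note that $m\ge2$. Divide the first $m$ rounds into three consecutive periods, with lengths $b_1\ge b_2\ge b_3$ that differ by at most one. Then $b_1^2+b_2^2+b_3^2\le(m^2+2)/3$, so
\[
2b_1b_2+2(b_1+b_2)b_3\ge\frac{2m^2-2}{3}.
\]
The caches and the first period have entropy at most $\kappa M+b_1R$. Apply Lemma~\ref{lm:repeat} to the second period, and to the third if it is nonempty. The chain rule gives
\[
\Hh(Z_1,X_1,\ldots,X_m\mid W_G)\le\kappa M+mR-\kappa\rho\,\frac{2m^2-2}3+2\kappa m(\delta+\gamma).
\]
Add the bound of Lemma~\ref{lm:rest}, and use $\Hh(W\mid W_G)\ge N-s$ and $\kappa m\le N$. This yields
\begin{equation}\label{eq:total}
N-s\le\kappa M+mR-\kappa\rho\,\frac{2m^2-2}3+(N-\kappa m)(1-m\rho)+4\lambda N+\kappa m(3\delta+2\gamma).
\end{equation}
Since $1<(s+1)\rho$ and $s-m<m/3$,
\[
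M\le\sum_{j=1}^m(1-j\rho)+\rho\sum_{j=m+1}^s(s+1-j)
\le m-\rho\,\frac{m(m+1)}2+\rho\Bigl(\frac{m^2}{18}+\frac m6\Bigr).
\]
Substituting this into \eqref{eq:total} and collecting terms, we obtain
\[
m(R-N\rho)+s+4\lambda N\ \ge\ \kappa\rho\Bigl(\frac{m^2}9+\frac{m-2}3\Bigr)-\kappa m(3\delta+2\gamma).
\]
As $\lambda N=s(1+\Delta)$ and $s<4m/3$, the left side is at most $7m(1+\Delta)$. On the right, $m\ge2$ and $m\rho>\frac34\cdot\frac{s}{s+1}\ge\frac12$. Dividing by $m$ gives
\[
7(1+\Delta)\ge\kappa\Bigl(\frac1{18}-0.009-0.0064\Bigr)>0.04\,\kappa .
\]
But \eqref{eq:suppose} says that $7(1+\Delta)\le0.035\,\kappa$. This contradiction completes the proof.\hfill$\square$

\end{document}
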